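# Exact Conic Duals of Quadratic Programs over Two Crossing Ellipsoids in Four or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization of a possibly nonconvex quadratic function over the intersection of two ellipsoids $q_1\le0$, $q_2\le 0$ in $\mathbb R^n$ is considered. Augmented Lagrangians give this problem a dual without a gap. The question is whether some dual that has no gap for any quadratic objective can be written as a conic program in which the objective enters affinely. For $n\ge4$, and for boundaries that meet and are everywhere transversal, such a dual is shown to exist if and only if $q_2-\lambda q_1$ is a product of two affine functions for some real $\lambda$. In that case there is a semidefinite dual. Otherwise there is none of any size, even if exponential and power cones are added. In particular, the two-trust-region subproblem has in general no exact semidefinite relaxation. The case $n=3$ is left open.

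## 1. Introduction

Let $\mathcal Q$ be the space of real polynomials of degree at most two on $\mathbb R^n$, and let $F\subset\mathbb R^n$ be nonempty and compact. For $f\in\mathcal Q$ the primal program is

$$\text{(P)}\qquad V_P(f)=\min_{x\in F}f(x).\tag{1.1}$$

Our main concern is the feasible set

$$F=\{x:\ q_1(x)\le0,\ q_2(x)\le0\},\tag{1.2}$$

where $q_1,q_2\in\mathcal Q$ have positive definite Hessians. This is the two-trust-region subproblem, which goes back to Celis, Dennis and Tapia [10].

Write the constraints as $g_i(x)=\max\{q_i(x),0\}=0$. Following Gonen and Avriel [15], a multiplier function $\varphi$ gives the dual function and the dual program

$$H_f(y,r)=\inf_x\,[f(x)+\varphi(g(x),y,r)],\tag{1.3}$$

$$\text{(D)}\qquad V_D(f)=\sup_{y\ge0,\ r\ge0}H_f(y,r).\tag{1.4}$$

They proved that $V_D=V_P$ for bounded stable programs and a large class of $\varphi$, with examples built from powers and exponentials. Their theorem applies to (1.2) with $\varphi=|u|^Ty+ru^Tu$, for instance. Boundedness follows from the quartic growth of the penalty, and stability from compactness.

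The dual so obtained is concave, but evaluating it means solving another nonconvex problem. With a single ellipsoid the ordinary Lagrangian dual has no gap and is an explicit semidefinite program [20]. It is natural to hope that a well chosen $\varphi$, or some other construction, does the same for two ellipsoids, perhaps with the help of the cones that represent powers and exponentials.

The purpose of this paper is to decide when that is possible. For $n\ge4$ and transversal boundaries, Theorem 2 shows that it is possible exactly when some $q_2-\lambda q_1$ splits into two affine factors. Theorem 1 gives the underlying local obstruction, which also applies to equality constraints and in the presence of further constraints.

Many works have sought an exact convex formulation of this problem. Sturm and Zhang [25] found one for an ellipsoid with one linear cut. Ai and Zhang [1] characterized the two-constraint instances on which the ordinary dual has no gap. Burer and Anstreicher [8] treated two parallel cuts and strengthened the relaxation for two ellipsoids. Burer and Yang [9] settled the case of nonintersecting cuts. Yang and Burer [27] and Anstreicher [2] added further valid constraints for two ellipsoids, without reaching exactness in general; see also the survey [6]. Kelly, Ouyang and Yang [17] and Burer [7] gave exact formulations for two balls. Bienstock [4] showed that the general problem can be solved to prescribed accuracy in polynomial time, so computational hardness gives no reason to expect a negative answer. As far as we know, the existence of an exact semidefinite formulation for two general ellipsoids has remained open.

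Our proof draws on the theory of lifts of convex sets. Gouveia, Parrilo and Thomas [16] showed that a conic representation yields a factorization of nonnegative affine functions; Lemma 3 is a form of their result. Scheiderer [24] gave the first convex semialgebraic sets with no semidefinite representation. We follow his strategy of localizing at a general point to reach a nonnegative polynomial that is not a sum of squares; see also Fawzi [14]. Bodirsky, Kummer and Thom [5] exploited scaling symmetries to treat the copositive cone. The polynomial we use is that of Choi and Lam [11].

Here the localization takes place at a corner of the feasible set, and the functions involved need not be semialgebraic. We show that their rescaled limits form spaces invariant under translation and dilation, in the spirit of Preiss's results on tangent measures [21]. This invariance replaces power series expansions.

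## 2. Conic Duality

We call a set or function *definable* if it is definable, with real parameters, in the real field with exponentiation. Semialgebraic sets are definable. By Wilkie's theorem [26] this structure is o-minimal, and we use only the following consequences [12]:

- a definable family of nonempty sets has a definable selection;
- definable functions are measurable;
- a bounded definable function of $\varepsilon>0$ has a limit as $\varepsilon\downarrow0$.

Any other o-minimal expansion of the real field would serve equally well.

**Definition 1.** A cone is *admissible* if it is a finite product of cones of positive semidefinite matrices, of any orders, and definable closed convex cones in spaces of dimension at most four.

Thus linear, second-order cone, semidefinite, exponential cone and power cone constraints can all be expressed with admissible cones.

**Definition 2.** A *conic dual* for $F$ is a program

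$$V_K(f)=\sup\{\gamma:\ \mathcal A(f,\gamma,z)\in K\text{ for some }z\},\tag{2.1}$$

where $z$ is finite-dimensional, $K$ is admissible, and $\mathcal A$ is affine. A *conic relaxation* is a program

$$\inf\{\psi_f(z):\ \mathcal Az\in K\},\tag{2.2}$$

where in addition $\psi_f(z)$ is linear in $f$ and affine in $z$. Either program is *exact* if its value is $V_P(f)$ for every $f\in\mathcal Q$. It is *semidefinite* if all factors of $K$ are semidefinite cones.

The data may depend on $F$ in any way, their size is unrestricted, and attainment is not required. Some restriction on the dependence on $f$ is necessary, since otherwise $V_P(f)$ could be written into the data. Affine dependence is what Lagrangian and sum-of-squares duals have.

We begin with a standard fact.

**Lemma 1.** *Let $K$ be admissible, let $\mathcal A$ be affine, and let $C=\{\zeta:\mathcal A\zeta\in K\}$ be nonempty. There is a face $K_0\supset\mathcal A(C)$ of $K$ such that an affine function $\psi$ is nonnegative on $C$ if and only if*

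$$\psi(\zeta)=b_0+\langle b,\mathcal A\zeta\rangle\quad\text{whenever }\mathcal A\zeta\in\operatorname{span}K_0,\tag{2.3}$$

*for some $b_0\ge0$ and $b\in K_0^*$. Here the dual cone is taken in $\operatorname{span}K_0$. Up to linear isomorphism, $K_0$ and $K_0^*$ are admissible, and they are semidefinite if $K$ is.*

*Proof.* Take a relative interior point of $\mathcal A(C)$, and let $K_0$ be the face of $K$ having this point in its relative interior. Then $K_0\supset\mathcal A(C)$ [22, Section 18]. Slater's condition holds on the affine space $\mathcal A^{-1}(\operatorname{span}K_0)$, so conic duality gives (2.3). The converse is clear.

A face of a product is a product of faces. A face of a semidefinite cone is isomorphic to a semidefinite cone. A face of any convex cone is its intersection with a subspace, and so inherits definability. These properties pass to the dual cones. ∎

**Lemma 2.** *If $F$ has an exact conic relaxation, then it has an exact conic dual. The dual is semidefinite if the relaxation is.*

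*Proof.* Apply Lemma 1 to (2.2). Then $V_P(f)$ is the largest $\gamma$ for which $\psi_f-\gamma$ has a representation (2.3). This condition consists of finitely many linear equations in $(f,\gamma,b_0,b)$, together with $b_0\ge0$ and $b\in K_0^*$. ∎

**Lemma 3.** *Suppose that a conic dual satisfies $V_K\le V_P$ on $\mathcal Q$. Then there are an integer $N$ and finite-dimensional spaces $U,V_1,\dots,V_l$ of definable functions on $\mathbb R^n$, with $\dim V_i\le4$, such that every $f$ with $V_K(f)>0$ satisfies*

$$f=\sum_{j=1}^N\chi_j^2+\sum_{i=1}^l v_i\quad\text{on }F\tag{2.4}$$

*for some $\chi_j\in U$ and nonnegative $v_i\in V_i$.*

*Proof.* Apply Lemma 1 with $\zeta=(f,\gamma,z)$. For each $x\in F$, the affine function $\zeta\mapsto f(x)-\gamma$ is nonnegative on $C$, so it has a representation (2.3). Select $(b_0(x),b(x))$ definably on the set of all $x\in\mathbb R^n$ for which such a representation exists, and set it to zero elsewhere.

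If $V_K(f)>0$, there is a point $(f,\gamma,z)\in C$ with $\gamma>0$. Let $a_i$ be the components of $\mathcal A(f,\gamma,z)$ in the factors of $K_0$. Then

$$f(x)=\gamma+b_0(x)+\sum_{i\ge1}\langle b_i(x),a_i\rangle,\qquad x\in F.$$

For a semidefinite factor, $\langle b_i(x),a_i\rangle$ is the sum of the squares of the entries of $b_i(x)^{1/2}a_i^{1/2}$. Let $U$ be spanned by the entries of the matrices $b_i(x)^{1/2}$.

For any other factor, $\langle b_i(x),a_i\rangle$ is nonnegative and lies in the span of the at most four coordinates of $b_i(x)$. Finally, $\gamma+b_0(x)$ is a nonnegative element of $\operatorname{span}\{1,b_0\}$. ∎

We next describe how such spaces behave under rescaling. Let

$$\Delta=\{2^j:j\in\mathbb Z\},\qquad\Omega=\mathbb Q^k\times\Delta .$$

A *coefficient space* is a finite-dimensional space $\mathcal C$ of real functions on $\Delta$ that is invariant under $c(s)\mapsto c(2s)$.

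**Lemma 4.** *Let $V$ be a space of definable functions on $\mathbb R^k\times\mathbb R$, of finite dimension $d$. For almost every $t\in\mathbb R^k$ there is a coefficient space $\mathcal C$ with the following property. If $v_j\in V$, $\varepsilon_j\downarrow0$, and the finite limit*

$$\chi(\xi,s)=\lim_{j\to\infty}v_j(t+\varepsilon_j\xi,\ \varepsilon_js)\tag{2.5}$$

*exists at every point of $\Omega$, then $\chi$ is a polynomial in $\xi$ of degree less than $d$ with coefficients in $\mathcal C$.*

*Proof.* For a finite list $\tau=((\xi_1,s_1),\dots,(\xi_e,s_e))$ of points of $\Omega$, let $\Pi_\tau(t,\varepsilon)$ be the orthogonal projector of $\mathbb R^e$ onto

$$\{(v(t+\varepsilon\xi_i,\varepsilon s_i))_{i=1}^e:\ v\in V\}.$$

It is bounded and definable in $(t,\varepsilon)$. Hence it has a limit $\Pi_\tau(t)$ as $\varepsilon\downarrow0$, and this limit is a projector of rank at most $d$.

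For $a\in\mathbb Q^k$, let $\tau+a$ be the list obtained by adding $a$ to each $\xi_i$. We have

$$\Pi_{2\tau}(t,\varepsilon)=\Pi_\tau(t,2\varepsilon),\qquad \Pi_{\tau+a}(t,\varepsilon)=\Pi_\tau(t+\varepsilon a,\varepsilon).\tag{2.6}$$

The first identity gives $\Pi_{2\tau}=\Pi_\tau$. By bounded convergence, $\Pi_\tau(\cdot,\varepsilon)\to\Pi_\tau$ in $L^1_{\rm loc}$. Translation is continuous in $L^1_{\rm loc}$, so $\Pi_\tau(\cdot+\varepsilon a,\varepsilon)$ has the same limit. The second identity therefore gives $\Pi_{\tau+a}=\Pi_\tau$ almost everywhere. There are only countably many pairs $(\tau,a)$, so almost every $t$ satisfies all of these equalities. Fix such a $t$.

Let $W$ be the space of functions on $\Omega$ whose vector of values on each list $\tau$ lies in the range of $\Pi_\tau(t)$. Every limit (2.5) belongs to $W$. Finitely many linearly independent functions remain independent on some finite list, so $\dim W\le d$. Moreover, $W$ is invariant under

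$$(T_a\chi)(\xi,s)=\chi(\xi+a,s),\qquad(\Lambda\chi)(\xi,s)=\chi(2\xi,2s).$$

These operators are injective, hence invertible on $W$.

Since $T_a\Lambda=\Lambda T_{2a}$, the operator $T_a$ is similar to $T_a^2$. Squaring therefore permutes its complex eigenvalues, and each eigenvalue $\mu$ satisfies $\mu^M=1$ with $M=2^{d!}-1$. The same holds for $T_{a/M}$. Thus $T_a=(T_{a/M})^M$ has only the eigenvalue $1$.

The operators $T_a-I$ commute and are nilpotent, so any product of $d$ of them vanishes on $W$. By Newton's interpolation formula, for $\chi\in W$ and $s\in\Delta$, the function $\chi(\cdot,s)$ agrees with a polynomial of degree less than $d$ on each lattice $j^{-1}\mathbb Z^k$. These polynomials agree on $\mathbb Z^k$, and so coincide. Hence

$$\chi(\xi,s)=\sum_{|\alpha|<d}c_\alpha(s)\xi^\alpha .$$

Let $\mathcal C$ be spanned by the coefficients of all $\chi\in W$. It is finite-dimensional. It is a coefficient space because $\Lambda\chi$ has the coefficients $2^{|\alpha|}c_\alpha(2s)$. ∎

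**Definition 3.** For a coefficient space $\mathcal C$, let $\Sigma_k(\mathcal C,N)$ be the set of functions on $\mathbb R^k\times\Delta$ of the form

$$\chi_1^2+\dots+\chi_N^2+v.\tag{2.7}$$

Here each $\chi_j$ is a polynomial in $\xi$ of degree at most two with coefficients in $\mathcal C$. For each $s$, the function $v(\cdot,s)$ is a nonnegative polynomial of degree at most two.

**Lemma 5.** *The set $\Sigma_k(\mathcal C,N)$ is closed under pointwise limits of sequences. The function*

$$\Gamma(w,u,s)=w^4+(u^2-s^2)^2+2(u^2+s^2)-4w(u^2-s^2),\tag{2.8}$$

*with $\xi=(w,u)$, belongs to no set $\Sigma_2(\mathcal C,N)$.*

*Proof.* Along a pointwise convergent sequence, the $\chi_j$ in (2.7) are pointwise bounded and lie in a fixed finite-dimensional space. They converge along a subsequence. Then $v$ also converges pointwise, and its limit has the required form.

Now suppose that $\Gamma$ has the form (2.7). Write any one of the $\chi_j$ as

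$$\chi=Aw^2+Bwu+Cu^2+Dw+Eu+J,$$

with coefficients in $\mathcal C$. Then $\chi^2\le\Gamma$. Comparing the terms of degree four in $(w,u)$ gives

$$(Aw^2+Bwu+Cu^2)^2\le w^4+u^4 .$$

Consequently

$$|C(s)|\le1,\qquad|B(s)|\le\sqrt2\qquad(s\in\Delta).\tag{2.9}$$

At the four points $(w,u)=(\pm\sqrt s,\pm s)$ we have $\Gamma=5s^2$. Taking the part of $\chi$ that is odd in $w$, we obtain $\sqrt s\,|D\pm Bs|\le\sqrt5\,s$. That is,

$$s|B(s)|+|D(s)|\le\sqrt{5s}.\tag{2.10}$$

In particular, $B(s)\to0$ as $s\to\infty$.

The functions $s\mapsto B(2^js)$ lie in the finite-dimensional space of bounded elements of $\mathcal C$. As $j\to+\infty$ they tend to zero pointwise, and hence in the supremum norm. But they all have the same supremum norm as $B$. Therefore $B=0$.

The coefficient of $wu^2$ in $\chi^2$ is now $2BE+2CD=2CD$. By (2.9) and (2.10), it tends to zero as $s\to0$. This holds for each $\chi_j$, and $v$ has no cubic terms. Yet the coefficient of $wu^2$ in $\Gamma$ is $-4$ for every $s$, a contradiction. ∎

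With $a=u+s$ and $b=u-s$, formula (2.8) becomes the Choi–Lam polynomial $w^4+a^2b^2+a^2+b^2-4abw$. We now show that it arises from (P) by rescaling.

**Assumption A.1.** The functions $q_1,q_2$ belong to $\mathcal Q$, and $\nabla^2q_1$ is positive definite.

**Definition 4.** A point $p$ is *regular* if $q_1(p)=q_2(p)=0$ and the gradients $\nabla q_1(p),\nabla q_2(p)$ are linearly independent. At such a point, restrict both Hessians to the subspace orthogonal to these gradients. We write $\nu(p)$ for the number of distinct eigenvalues of the second restricted form relative to the first.

**Theorem 1** (Duality gap theorem). *Let A.1 hold, let $F$ be a compact subset of $\{q_1\le0,\ q_2\le0\}$, and let $\bar p$ be a regular point. Suppose that one of the following holds:*

1. *$\nu(\bar p)\ge2$, and $F$ contains all points near $\bar p$ with $q_1=0$ and $q_2\le0$;*
2. *$\nu(\bar p)\ge3$, and $F$ contains all points near $\bar p$ with $q_1=q_2=0$.*

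*Then $F$ has no exact conic dual and no exact conic relaxation.*

*Proof.* By Lemma 2 it suffices to exclude an exact dual. Suppose that one exists, and take $N,U,V_i$ from Lemma 3. Then (2.4) holds for every quadratic that is positive on $F$. Put $k=n-2$. Let $\theta=1$ in case 1 and $\theta=0$ in case 2.

*Step 1: choice of a point.* Choose a linear map $\pi:\mathbb R^n\to\mathbb R^k$ such that $(\pi,q_1,q_2)$ has invertible derivative at $\bar p$. Near $(\pi\bar p,0)$ there is a smooth semialgebraic map $\Phi(t,s)$, with $\Phi(\pi\bar p,0)=\bar p$, such that

$$\pi\Phi=t,\qquad q_1(\Phi)=0,\qquad q_2(\Phi)=-\theta s^2 .$$

On a small ball about $(\pi\bar p,0)$ its values lie in $F$. Compose the spaces $U,V_i$ with $\Phi$ on this ball, and extend the resulting functions by zero.

The points $\Phi(t,0)$ with $t$ near $\pi\bar p$ are regular and satisfy $\nu\ge\nu(\bar p)$. Fix such a $t$ at which Lemma 4 applies to all the composed spaces. Put $p=\Phi(t,0)$, and let $\mathcal C$ be the coefficient space obtained from $U$.

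We use the affine coordinates

$$\xi=\pi(x-p),\qquad\eta_i=-\nabla q_i(p)^T(x-p)\quad(i=1,2).$$

In these coordinates $q_i=R_i(\xi,\eta)-\eta_i$, where $R_i$ is a quadratic form. Put $Q_i(\xi)=R_i(\xi,0)$. These are the restricted Hessians of Definition 4, up to a factor two, and $Q_1$ is positive definite. Define the closed cone

$$Z=\{(h,\xi,\eta):\ h\ge0,\ \ h\eta_1=Q_1(\xi),\ \ h\eta_2\ge Q_2(\xi)\}.\tag{2.11}$$

*Step 2: rescaling.* We claim that every quadratic form $G$ that is positive on $Z\setminus\{0\}$ satisfies

$$G\big(1,\ \xi,\ Q_1(\xi),\ Q_2(\xi)+\theta s^2\big)\in\Sigma_k(\mathcal C,N).\tag{2.12}$$

Let $f_\varepsilon=G(1,\xi/\varepsilon,\eta/\varepsilon^2)\in\mathcal Q$. For a point with $q_1=0$ and $q_2\le0$, normalize $(1,\xi/\varepsilon,\eta/\varepsilon^2)$ to a unit vector $(h,\xi',\eta')$. It satisfies

$$h>0,\qquad h\eta_1'=R_1(\xi',\varepsilon\eta'),\qquad h\eta_2'\ge R_2(\xi',\varepsilon\eta').$$

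Every limit of such vectors as $\varepsilon\downarrow0$ is a unit vector in $Z$. By compactness of the unit sphere, $f_\varepsilon$ is therefore positive on all of $\{q_1=0,\ q_2\le0\}$ when $\varepsilon$ is small.

The set $\{q_1\le0,\ q_2\le0\}$ is compact. Hence $f_\varepsilon-\kappa_\varepsilon q_1$ is positive on it for some large $\kappa_\varepsilon$, and so has a decomposition (2.4).

Fix $(\xi,s)\in\Omega$ and evaluate this decomposition at $x_\varepsilon=\Phi(t+\varepsilon\xi,\varepsilon s)$. Since $x_\varepsilon-p=O(\varepsilon)$, the defining equations of $\Phi$ give $\eta(x_\varepsilon)=O(\varepsilon^2)$. They then give

$$\eta_1(x_\varepsilon)/\varepsilon^2\to Q_1(\xi),\qquad\eta_2(x_\varepsilon)/\varepsilon^2\to Q_2(\xi)+\theta s^2 .$$

As $q_1(x_\varepsilon)=0$, the left side of (2.4) tends to the function in (2.12).

All terms on the right side are nonnegative, so each is bounded as $\varepsilon\downarrow0$. Because $\Omega$ is countable, the rescaled $\chi_j$ and $v_i$ converge on $\Omega$ along one sequence $\varepsilon\downarrow0$. By Lemma 4, their limits are polynomials in $\xi$. The limiting identity and inequalities thus extend to all real $\xi$.

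The limit of $\chi_j$ has coefficients in $\mathcal C$. Its degree is at most two, since its square is bounded by a quartic. The limit of $v_i$ is nonnegative and has degree at most three, hence at most two. This proves (2.12).

*Step 3: choice of $G$.* A linear change of $\xi$ preserves $\Sigma_k(\mathcal C,N)$. We may therefore assume that

$$Q_1=\sum_i\xi_i^2,\qquad Q_2=\sum_id_i\xi_i^2,\qquad d_2<d_1,$$

and, in case 2, also that $d_1<d_3$. Put

$$Y=d_1\eta_1-\eta_2,\qquad P=\sum_{i:\,d_i<d_1}(d_1-d_i)\xi_i^2 .$$

For $\delta>0$ define

$$G_\delta=\delta^4\eta_1^2+Y^2+4P-2hY-4\delta\xi_1Y+\delta h^2 .\tag{2.13}$$

We check that $G_\delta$ is positive on $Z\setminus\{0\}$. If $h=0$, then $\xi=0$, and $G_\delta=\delta^4\eta_1^2+Y^2$ is positive unless $\eta=0$. If $h=1$, then $\eta_1\ge\xi_1^2$ and $P\ge\max\{Y,0\}$. With $w=\delta\xi_1$, the arithmetic–geometric mean inequality gives

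$$G_\delta\ge w^4+Y^2+|Y|+|Y|-4wY+\delta\ge\delta .$$

Thus (2.12) holds for $G_\delta$. In it, substitute

$$\xi_1=w/\delta,\qquad\xi_2=u/\sqrt{d_1-d_2}.$$

In case 2 substitute also $\xi_3=s/\sqrt{d_3-d_1}$. Set all remaining coordinates of $\xi$ to zero. The resulting function lies in $\Sigma_2(\mathcal C',N)$, where

$$\mathcal C'=\mathcal C+s\,\mathcal C+s^2\mathcal C$$

is a coefficient space independent of $\delta$.

In both cases the substitution gives $Y=u^2-s^2$ and $P=u^2$, while $\delta^2Q_1\to w^2$ as $\delta\downarrow0$. The resulting functions therefore converge pointwise to $\Gamma$. This contradicts Lemma 5. ∎

We next identify the constraints for which $\nu$ is identically one.

**Lemma 6.** *Let A.1 hold, let $n\ge4$, and let $\bar p$ be regular. If $\nu=1$ at all regular points near $\bar p$, then*

$$q_2-\lambda q_1=\ell_1\ell_2\tag{2.14}$$

*for some real $\lambda$ and real affine functions $\ell_1,\ell_2$.*

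*Proof.* This is the classical argument for umbilical hypersurfaces. After an affine change of variables and a positive scaling, $q_1=\|x\|^2-1$. Let $X$ be a small connected neighborhood of $\bar p$ in $\{q_1=q_2=0\}$. It is a hypersurface of the unit sphere, of dimension $n-2\ge2$. Let $e(x)$ be a smooth unit normal to $X$ within the sphere.

The vector $e$ is a linear combination of $\nabla q_1$ and $\nabla q_2$. The second fundamental form of $X$ is, up to sign, the same combination of the restricted Hessians. Since $\nu=1$, it is a multiple of the Euclidean metric. The derivatives of $e$ are orthogonal to both $e$ and $x$. Hence, in local coordinates on $X$,

$$\partial_ie=\kappa\,\partial_ix$$

for a smooth function $\kappa$. Equality of mixed derivatives gives $\partial_j\kappa\,\partial_ix=\partial_i\kappa\,\partial_jx$. As $\dim X\ge2$, the function $\kappa$ is constant.

It follows that $c=e-\kappa x$ is a constant nonzero vector, and that $\ell_1(x)=c^Tx+\kappa$ vanishes on $X$. Thus $X$ is an open part of the sphere $\{\ell_1=q_1=0\}$. By analyticity, $q_2$ vanishes on this whole sphere. On the hyperplane $\ell_1=0$ it is therefore a constant multiple $\lambda q_1$. Hence $\ell_1$ divides $q_2-\lambda q_1$. ∎

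**Assumption A.2** (Crossing ellipsoids). The functions $q_1,q_2\in\mathcal Q$ have positive definite Hessians. The set $\{q_1=q_2=0\}$ is nonempty, and all its points are regular.

For the converse we use the following theorem of Burer and Yang [9]. Consider a nonempty set defined by one ball constraint and finitely many linear inequalities, no two of which are active at a common feasible point. Then one semidefinite relaxation, determined by the constraints, is exact for every quadratic objective. By an affine change of variables, the ball may be replaced by an ellipsoid.

**Lemma 7.** *If A.2 and (2.14) hold and $n\ge3$, then the set (1.2) has an exact semidefinite dual.*

*Proof.* The Hessian of $\ell_1\ell_2$ has rank at most two. Evaluating the Hessians in (2.14) on a nonzero vector in its kernel shows that $\lambda>0$. Writing $E_i=\{q_i\le0\}$, we obtain

$$F=\big(E_1\cap\{\ell_1\ell_2\le0\}\big)\ \cup\ \big(E_2\cap\{\ell_1\ell_2\ge0\}\big).\tag{2.15}$$

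Suppose that the affine set $\{\ell_1=\ell_2=0\}$ meets $E_1$ or $E_2$. It has positive dimension, and $q_2=\lambda q_1$ on it. It therefore contains a point with $q_1=q_2=0$. At that point $\nabla q_2=\lambda\nabla q_1$, contrary to A.2.

Thus (2.15) expresses $F$ as a union of at most four nonempty sets, each an ellipsoid with at most two nonintersecting linear cuts. By the theorem just quoted and Lemma 2, each has an exact semidefinite dual, with data $\mathcal A_j,K_j$. The minimum over a union is the least of the minima. Hence

$$V_P(f)=\sup\{\gamma:\ \gamma\le\gamma_j,\ \ \mathcal A_j(f,\gamma_j,z_j)\in K_j\ \text{ for all }j\},$$

which is a semidefinite dual. ∎

Combining these results gives the characterization.

**Theorem 2** (Conic duality theorem). *Let $n\ge4$, let A.2 hold, and let $F$ be given by (1.2). The following are equivalent:*

1. *$F$ has an exact conic dual.*
2. *$F$ has an exact semidefinite dual.*
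3. *For some real $\lambda$, the polynomial $q_2-\lambda q_1$ is a product of two real affine functions.*

*Proof.* If statement 1 holds, Theorem 1 shows that $\nu=1$ at every regular point. Lemma 6 then gives statement 3. Statement 3 implies statement 2 by Lemma 7, and statement 2 clearly implies statement 1. ∎

Statement 3 forces $(\nabla^2q_1)^{-1}\nabla^2q_2$ to have an eigenvalue of multiplicity at least $n-2\ge2$. It therefore fails for almost every pair satisfying A.2.

**Corollary 1.** *Let $n\ge4$, let A.2 hold, let $F$ be given by (1.2), and suppose that no factorization (2.14) exists. Then:*

1. *The set $\operatorname{conv}\{(x,xx^T):x\in F\}$ is not an affine image of a set $\{z:\mathcal Az\in K\}$ with $\mathcal A$ affine and $K$ admissible. In particular, it is not semidefinite representable.*
2. *If a multiplier function $\varphi$ gives $V_D(f)=V_P(f)$ for all $f\in\mathcal Q$, then the set*
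$$\{(f,\gamma,y,r):\ y\ge0,\ r\ge0,\ \gamma\le H_f(y,r)\}$$
*has no such representation.*
3. *Every fixed level of Lasserre's hierarchy [18] has a duality gap for some quadratic objective.*

*Proof.* A representation in statement 1 would give an exact conic relaxation, which is impossible by Lemma 2 and Theorem 2. A representation in statement 2 would put (D) in the form (2.1). Each sum-of-squares program in statement 3 is a semidefinite dual whose value is at most $V_P$. ∎

Nie [19] proved that, under the archimedean condition, the hierarchy converges in finitely many steps for generic data. By statement 3, no number of steps suffices for all quadratic objectives, even with the two ellipsoids fixed.

## 3. Examples of Feasible Sets

We now apply the preceding results to particular constraints.

**Example 1.** In $\mathbb R^4$ let

$$q_1=\|x\|^2-x_3,\qquad q_2=\|x\|^2+x_1^2-x_4 .\tag{3.1}$$

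The origin is regular. Its tangent space is the $(x_1,x_2)$-plane, on which the relative eigenvalues are $2$ and $1$. By Theorem 1, this intersection of a ball and an ellipsoid has no exact conic dual, although the two Hessians differ by a matrix of rank one.

**Example 2.** Let $n\ge4$, and consider the concentric ellipsoids

$$q_1=\|x\|^2-1,\qquad q_2=\sum_{i=1}^na_ix_i^2-1.\tag{3.2}$$

Assume that $a_i>0$, that $a_i\ne1$ for all $i$, and that $\min a_i<1<\max a_i$. Then A.2 holds.

The polynomial $q_2-\lambda q_1$ factors exactly when at most two of the numbers $a_1-\lambda,\dots,a_n-\lambda,\lambda-1$ are nonzero, with opposite signs if there are two. Hence an exact conic dual exists if and only if $n-1$ of the numbers $a_i$ are equal.

**Example 3.** For two balls we may take $\nabla^2q_1=\nabla^2q_2$. Then $q_2-q_1$ is affine, and (2.14) holds with $\ell_2=1$. This is the case solved in [17, 7]. Theorem 2 shows that, under its hypotheses, those results extend to the pairs (2.14) and to no others.

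**Example 4.** Let $n\ge4$, and consider a ball with a second-order cone constraint, as in Eltved and Burer [13]:

$$F=\{x:\ \|x\|\le1,\ \ \|x-c\|\le b^Tx-a\}.\tag{3.3}$$

Put $q_1=\|x\|^2-1$ and $q_2=\|x-c\|^2-(b^Tx-a)^2$. Suppose that $b$ and $c$ are linearly independent and that there is a regular point with $b^Tx>a$.

For $\lambda\ne1$, the Hessian of $q_2-\lambda q_1$ has rank at least three. For $\lambda=1$, this polynomial defines a parabolic cylinder and is irreducible. So (2.14) fails. Lemma 6 gives a nearby regular point with $\nu\ge2$, and Theorem 1 shows that $F$ has no exact conic dual.

**Example 5.** The obstruction also occurs for smooth equality constraints. For $n\ge5$, let $F=\{q_1=q_2=0\}$, where

$$q_1=\|x\|^2-x_4,\qquad q_2=\|x\|^2+x_1^2+2x_2^2-x_5 .\tag{3.4}$$

The origin is regular, with relative eigenvalues $1$, $2$ and $3$. Case 2 of Theorem 1 applies. With $g_i=q_i$ and $\varphi=|u|^Ty+ru^Tu$, the dual (D) has no gap for any quadratic objective [15], but no conic dual has this property.

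**Example 6.** Theorem 2 does not extend to $n=2$. Under A.2, the boundary of $F$ then consists of at most four elliptic arcs. The convex hull of each arc is an ellipse cut by a half-plane. The rest of $F$ is covered by at most two triangles with vertices at the crossing points. Each of these pieces has an exact semidefinite relaxation [25, 3]. As in Lemma 7, $F$ has an exact semidefinite dual, whether or not (2.14) holds.

For $n=3$, Lemma 7 still applies, but $\nu=1$ at every regular point and Theorem 1 gives no information. We have not determined whether every pair satisfying A.2 has an exact conic dual in that dimension. Nor do we settle the nontransversal case of (2.14) in which the two hyperplanes meet inside the ellipsoids.

## References

1. W. Ai and S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, *SIAM J. Optim.* **19** (2009), 1735–1756.
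2. K. M. Anstreicher, Kronecker product constraints with an application to the two-trust-region subproblem, *SIAM J. Optim.* **27** (2017), 368–378.
3. K. M. Anstreicher and S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Math. Program.* **124** (2010), 33–43.
4. D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* **26** (2016), 488–498.
5. M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.
6. S. Burer, A gentle, geometric introduction to copositive optimization, *Math. Program.* **151** (2015), 89–116.
7. S. Burer, A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints, *Math. Program.* **211** (2025).
8. S. Burer and K. M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, *SIAM J. Optim.* **23** (2013), 432–451.
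9. S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, *Math. Program.* **149** (2015), 253–264.
10. M. R. Celis, J. E. Dennis and R. A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in *Numerical Optimization 1984*, SIAM, Philadelphia, 1985, 71–82.
11. M.-D. Choi and T.-Y. Lam, Extremal positive semidefinite forms, *Math. Ann.* **231** (1977), 1–18.
12. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
13. A. Eltved and S. Burer, Strengthened SDP relaxation for an extended trust region subproblem with an application to optimal power flow, *Math. Program.* **197** (2023), 281–306.
14. H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension 3 × 2, *Comm. Math. Phys.* **386** (2021), 1319–1335.
15. A. Gonen and M. Avriel, Duality in nonlinear programs using augmented Lagrangian functions, *J. Math. Anal. Appl.* **121** (1987), 39–56.
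16. J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* **38** (2013), 248–264.
17. S. Kelly, Y. Ouyang and B. Yang, A note on semidefinite representable reformulations for two variants of the trust-region subproblem, *Oper. Res. Lett.* **51** (2023).
18. J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* **11** (2001), 796–817.
19. J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* **146** (2014), 97–121.
20. I. Pólik and T. Terlaky, A survey of the S-lemma, *SIAM Rev.* **49** (2007), 371–418.
21. D. Preiss, Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, *Ann. of Math.* **125** (1987), 537–643.
22. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
23. R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* **12** (1974), 268–285.
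24. C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* **2** (2018), 26–44.
25. J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* **28** (2003), 246–267.
26. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* **9** (1996), 1051–1094.
27. B. Yang and S. Burer, A two-variable approach to the two-trust-region subproblem, *SIAM J. Optim.* **26** (2016), 661–680.
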